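# HOW MUCH DOES TRANSITIVITY HELP ADAPTIVE REORDERING? TIGHT LIMITS FOR MODEL COMPARISON WITH PAIRWISE LABELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Pairwise judgments constrain one another, so an adjudicator comparing two models can use earlier answers to choose the next pair. We determine the largest worst-case saving, up to constant factors. The cohort has $n$ pairs, labels are exact and have unit cost, and transitivity is their only constraint. The verdict is a monotone function of an additive score with arbitrary weights. For strict preferences, the largest ratio between the best fixed order and the best adaptive policy is $\Theta(\sqrt n)$. If ties are allowed, or if labels say whether two items are the same entity, it is $\Theta(n^{2/3})$. Both rates are polynomially below the $\Theta(n/\log n)$ possible under unrestricted coupling. The upper bounds hold even against the worst-case cost of an oracle that knows every label. The $n^{2/3}$ example embeds an erasure code in the ties and uses exponentially large weights. A second example attains $n^{2/3-\eta}$, for every fixed $\eta>0$, with polynomially bounded integer weights and against randomized fixed orders.

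## 1 INTRODUCTION

Two rankers are to be compared on a fixed collection of pairs. An annotator can say which item of a pair is better, or that the two are tied. Annotation continues until the missing answers can no longer change the verdict. The pairs may be listed in advance or chosen as the answers arrive. How much can the list cost us?

Anonymous (2027) answers this for monotone additive verdicts at two extremes. If every combination of labels is feasible, a fixed order matches the best deterministic adaptive policy in the worst case. Under arbitrary coupling of labels from a bounded alphabet, the largest ratio is $\Theta(n/\log n)$. That paper closes by suggesting transitive preferences as a natural source of coupling, and leaves their effect undetermined.

The answer depends on ties. In a strict ranking, an item passes its neighbors one at a time, so its weights against them are exposed separately. A tied class is passed all at once, and opposite weights can cancel. A tie pattern on $m$ items can use this cancellation to select one of $\Theta(m)$ groups, each containing $m$ further items. An adaptive policy reads the pattern and labels the selected group. A fixed order must prepare for every group, and a code makes each item cost it $\Omega(m)$ labels. The costs are then of order $m$ and $m^3$. A rank argument shows that no larger separation is possible.

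**Relation to classical results.** Ratios of order $\sqrt n$ are familiar from finding a maximum (Valiant, 1975) and learning a partition (see Black et al., 2025). Our strict example is a variant of the former. Those tasks require a policy to touch every item. A verdict can depend on many more items than any single run touches, so counting items does not bound its gap.

Our contributions are:

- **Polynomial limits under transitivity.** If a monotone additive verdict can always be certified in hindsight with $C$ labels, a fixed order needs $O(C^2)$ strict preferences, and $O(C^3)$ labels with ties or identities (Theorem 1).
- **Matching examples.** Both exponents are attained by sign verdicts with adaptive cost $O(C)$ (Theorem 2). The cubic preference example scores a tie halfway between a win and a loss.
- **Randomized orders and smaller weights.** With ties or identities, randomizing the order and requiring polynomial integer weights leaves the exponent $2/3$ unchanged (Theorem 3).

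## 2 PROBLEM SETUP AND CERTIFICATES

**Pairwise comparison.** Let $V$ be a finite set of items. The cohort $E$ is any set of $n$ pairs of items. A world is a vector $x\in\mathbb R^V$, of which only the induced order matters. There are three label models.

| Model | Feasible worlds | Label $\ell(u,v)$ |
|---|---|---|
| Strict | all $x$ with distinct entries | $\operatorname{sgn}(x_u-x_v)$ |
| Tied | all $x$ | $\operatorname{sgn}(x_u-x_v)$ |
| Identity | all $x$ | $\mathbf 1[x_u\ne x_v]$ |

Each pair $e\in E$ contributes an arbitrary real function $\delta_e$ of its label, the utility difference between the two models. The score $S(x)$ is the sum of these contributions. The verdict is $\lambda(x)=g(S(x))$, where $g$ is a monotone map into a totally ordered set. We assume that $\lambda$ is not constant.

**Reveals and costs.** A reveal returns the label of one pair in $E$ at unit cost. A set $F\subseteq E$ is a *certificate* for $x$ if every world with the same labels on $F$ has verdict $\lambda(x)$. A policy stops when it holds a certificate.

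Write $\mathrm{OPT}_{\rm ad}$ and $\mathrm{OPT}_{\rm fix}$ for the best worst-case costs of deterministic adaptive policies and of fixed orders with this stopping rule. Write $R_{\rm ad}$ and $R_{\rm fix}$ for the best worst-case expected costs of distributions over each class. Finally, let $C$ be the maximum, over worlds, of the smallest certificate size. Then

$$C\le R_{\rm ad}\le \mathrm{OPT}_{\rm ad},\qquad R_{\rm fix}\le \mathrm{OPT}_{\rm fix}\le n.$$

A set is *determining* if it is a certificate for every world. On any finite support, $\mathrm{OPT}_{\rm fix}$ is the smallest size of a determining set (Anonymous, 2027, Lemma 3).

That paper reveals contributions rather than labels. Our examples also apply under that convention. Their verdict is the sign of a score that is never zero, so a small perturbation makes each $\delta_e$ injective and preserves all verdicts.

## 3 MINIMAX ACQUISITION UNDER TRANSITIVITY

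We first treat the strict and tied models. Put $h=4C$. For $\{u,v\}\in E$, define

$$b(u,v)=\begin{cases}\delta_{uv}(u\text{ above }v)-\delta_{uv}(v\text{ above }u)&\text{in the strict model},\\ \delta_{uv}(u\text{ above }v)-\delta_{uv}(\text{tie})&\text{in the tied model}.\end{cases}$$

Set $b(u,v)=0$ otherwise, including when $u=v$. Write $b(X,Y)=\sum_{u\in X,v\in Y}b(u,v)$.

In the tied model, a *move* $(A,B)$ splits a tie class into two nonempty parts, with $A$ immediately above $B$. In the strict model, $A$ and $B$ are adjacent single items and the move lifts $A$ over $B$. In both models, a move changes only the labels between $A$ and $B$, and adds $b(A,B)$ to the score.

A *pivot* consists of a support $U\subseteq V$ with $|U|\le h$ and two orders $P,P'$ on $U$, such that:

- $P'$ is obtained from $P$ by a move $(A,B)$;
- all worlds extending $P$ have one verdict, and all worlds extending $P'$ have another.

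Its *jump* is $\beta=b(A,B)$. Monotonicity gives

$$\operatorname{sgn}\big(S(z')-S(z)\big)=\operatorname{sgn}\beta\ne0\quad\text{whenever $z$ extends $P$ and $z'$ extends $P'$.}\tag{1}$$

Indeed, the two verdicts fix this sign, and placing $V\setminus U$ identically above $U$ in both worlds makes the difference $\beta$.

Every move $(A,B)$ that changes the verdict yields a pivot. Take $U$ to be the endpoints of smallest certificates for the two worlds, so that $|U|\le4C$. The two orders on $U$ must differ, and they differ by the move $(A\cap U,B\cap U)$.

**Lemma 1 (Covering the pivots suffices).** *If $F\subseteq E$ contains a pair between $A$ and $B$ for the move $(A,B)$ of every pivot, then $F$ is determining.*

*Proof.* By the preceding paragraph, a move that changes no label in $F$ preserves the verdict. Let $x,y$ agree on $F$. We connect them by such moves and their reverses.

In the strict model, sort $x$ into $y$ by swapping adjacent items that $y$ orders oppositely. No swapped pair is in $F$.

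In the tied model, the labels on $F$ are constant along the segment from $x$ to $y$. Finitely many points divide this segment into open intervals of constant order. The order on each interval refines the order at both of its ends. Each refinement is a sequence of splits, and none breaks a tie in $F$. □

Fix a pivot whose absolute jump $J>0$ is smallest. Let $U_0$ be its support and let $O=V\setminus U_0$.

**Lemma 2 (A small core).** *For disjoint $X,Y\subseteq O$, we have $|b(X,Y)|<J$. The pairs of $E$ that meet $U_0$ form a determining set.*

*Proof.* Keep $O$ above $U_0$. There are two arrangements of $O$ whose scores differ by $b(X,Y)$. With ties, make $X\cup Y$ one class and split it. Without ties, exchange two consecutive blocks $X$ and $Y$. By (1), both $J+b(X,Y)$ and $J-b(X,Y)$ are positive.

If no pair meeting $U_0$ joined the two sides $A,B$ of some pivot, its jump would be $b(A\cap O,B\cap O)$. This contradicts the minimality of $J$. Apply Lemma 1. □

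Call an item $v$ *essential* if changing $x_v$ alone can change the verdict.

**Lemma 3 (Few essential items).** *In the tied model, if every item is essential, then $|V|\le85h^2$.*

*Proof.* Take $v\in O$ and slide $x_v$ between two values with different verdicts. At some step, joining or leaving a tie class changes the verdict. Hence there is a pivot with support $U_v$ and move $(\{v\},K_v)$ or $(K_v,\{v\})$. Reversing all orders exchanges the two types, so we count items of the first type and double the result.

Write $\beta_v=b(v,K_v)$, so $|\beta_v|\ge J$. Call $v$ *bad* if $|b(v,K_v\cap O)|>J/2$, and *good* otherwise.

*There are at most $32h$ bad items.* For arbitrary $X,Y\subseteq O$ and a uniformly random $L\subseteq O$,

$$\mathbb E\, b(X\cap L,Y\setminus L)=b(X,Y)/4.$$

Lemma 2 therefore gives $|b(X,Y)|\le4J$. Splitting rows and columns by sign, we obtain

$$\sum_{v\in O}\Big|\sum_{u\in O}\tau_u b(v,u)\Big|\le16J\qquad\text{for all }\tau\in\{\pm1\}^O.$$

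For uniform $\tau$, multiplying the inner sum by $\tau_w$ gives a variable with mean $b(v,w)$. Averaging thus gives $\sum_{v\in O}\max_{w\in O}|b(v,w)|\le16J$. Each bad item contributes more than $J/(2h)$ to this sum.

*At the pivot of $v$, the items outside $U_v$ have little total weight.* Let $X\subseteq O\setminus U_v$. Start with $v$, $X$ and $K_v$ tied, and place all items outside $U_v\cup X$ on top. Now raise $v$, or $X$, or both, to a new level immediately above $K_v$. The score changes are:

| | $X$ stays | $X$ is raised |
|---|---|---|
| $v$ stays | $0$ | $b(X,K_v)+b(X,v)$ |
| $v$ is raised | $\beta_v+b(v,X)$ | $\beta_v+b(X,K_v)$ |

Apply (1) along both diagonals. With $s=\operatorname{sgn}\beta_v$, Lemma 2 gives

$$-|\beta_v|<s\,b(X,K_v)<|\beta_v|+2J\le3|\beta_v|.$$

Also $|b(X,K_v\cap O)|<J$, so $|b(X,K_v\cap U_0)|<4|\beta_v|$. Taking $X$ to consist first of the positive terms and then of the negative terms yields

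$$\sum_{w\in O\setminus U_v}|b(w,K_v\cap U_0)|\le8|\beta_v|.\tag{2}$$

*There are at most $34h^2$ good items.* Suppose there are $N>0$. Join two good items if either lies in the other's support. This graph has average degree at most $2h-2$. By Turán's theorem it has an independent set $I$ of size at least $N/(2h)$. For $v,w\in I$, put

$$M_{vw}=\frac{b(w,K_v\cap U_0)}{b(v,K_v\cap U_0)}.$$

The denominator has absolute value at least $|\beta_v|/2$, because $v$ is good. Thus $M$ has unit diagonal and, by (2), absolute row sums at most $17$. Its eigenvalues have modulus at most $17$.

Every row of $M$ is a combination of the vectors $(b(w,u))_{w\in I}$ with $u\in U_0$. So $M$ has at most $h$ nonzero eigenvalues, and $|I|=\operatorname{tr}M\le17h$. This gives $N\le34h^2$.

Altogether, $|V|\le h+2(32h+34h^2)\le85h^2$, since $h\ge4$. □

**Theorem 1 (Fixed orders versus hindsight certificates).** *For every cohort, all real contributions and every monotone $g$:*

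*(a) in the strict model, $\mathrm{OPT}_{\rm fix}\le32C^2$, and hence $\mathrm{OPT}_{\rm fix}/C\le6\sqrt n$;*

*(b) in the tied and identity models, $\mathrm{OPT}_{\rm fix}\le5440C^3$, and hence $\mathrm{OPT}_{\rm fix}/C\le18n^{2/3}$.*

*Proof.* The ratio bounds follow from the polynomial bounds and $\mathrm{OPT}_{\rm fix}\le n$.

(a) Let $F$ be the set of pairs swapped by pivots. It is determining by Lemma 1, and each of its pairs meets $U_0$ by Lemma 2.

Fix $u\in U_0$ with an $F$-neighbor in $O$. Choose such a neighbor $v$ minimizing $\gamma=|b(v,u)|$, and let $U_v$ support a pivot swapping $u$ and $v$. Note that $\gamma\ge J$.

Let $X$ be a set of $F$-neighbors of $u$ in $O\setminus U_v$ on which $b(\cdot,u)$ has constant sign. We can place $X$ as a block immediately below or immediately above the adjacent items $u,v$. By (1), $|b(X,u)+b(X,v)|<\gamma$. Therefore

$$|X|\gamma\le|b(X,u)|<\gamma+J\le2\gamma,$$

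so $|X|\le1$. It follows that $u$ has at most $(h-1)+2$ neighbors in $O$, and

$$|F|\le\tbinom h2+h(h+1)\le2h^2=32C^2.$$

(b) Consider the tied model. The verdict does not depend on the coordinates of inessential items. Fix those items above all others, in a fixed order, and delete them. Their pairs add a constant to the score, certificates do not grow, and all remaining items are essential. A determining set for the reduced instance determines the original verdict. Lemmas 2 and 3 provide one of size at most $h\cdot85h^2=5440C^3$.

An identity instance is also a tied instance in which the two strict outcomes of each pair contribute equally. Identity certificates remain certificates. So there is a set $F$ of the required size whose preference labels determine the verdict.

We claim that its identity labels suffice. They specify the partition $\Pi$ of $V$ into connected components of the tied pairs of $F$. Any world with these labels can be perturbed, preserving its strict inequalities, until its tie classes are exactly $\Pi$. No preference label on $F$ changes. Hence the world has the verdict of $\Pi$. □

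**Interpretation.** Theorem 1 does not restrict the number of items or the graph of pairs. It does need monotonicity: on disjoint strict pairs with weights $2^i$, an arbitrary $g$ can express the address function.

It also needs all rankings to be feasible. Suppose $n$ items have a known strict order and the cohort compares one new item with each. Alternating weights make the verdict the parity of its position. Binary search then uses $\lceil\log_2(n+1)\rceil$ labels, while a determining set needs all $n$.

## 4 MATCHING EXAMPLES: TIES AND CODES

For $y:W\to\mathbb Z$ and $K\subseteq W$, write $y(K)=\sum_{u\in K}y(u)$. A *system* is a list $y_1,\dots,y_k$ of such functions on a set $W$ of size $m$, with every $y_i(W)=0$. A set $K$ *isolates* $i$ if $y_i(K)\ne0$ and $y_j(K)=0$ for all $j\ne i$.

The system is *$t$-robust* if, for every $i$ and every $Z\subseteq W$ with $|Z|\le t$, some subset of $W\setminus Z$ isolates $i$. In coding terms, each message coordinate can be recovered, up to scale, by a plain sum after any $t$ erasures.

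**Lemma 4 (From a system to a comparison).** *In each of the tied and identity models, a $t$-robust system yields an instance with*

$$n\le10km^2,\qquad \mathrm{OPT}_{\rm ad}\le6m,\qquad \mathrm{OPT}_{\rm fix}\ge kmt.$$

*Its verdict is the sign of a never-zero affine function of the labels.*

*Proof. Construction.* The core consists of $W$, anchors $r_0,\dots,r_m$ and auxiliary items $q_1,\dots,q_m$. Add disjoint groups $G_1,\dots,G_k$, each of $m$ new items. The cohort consists of all pairs meeting the core, so

$$n=(3m+1)(3m/2+km)\le10km^2.$$

List the following integer statistics, followed by the constant $1$:

$$\begin{aligned}
\Phi_j&=\ell(r_j,r_0)+\ell(q_j,r_0)-1 &&(1\le j\le m),\\
\Phi_0&=\textstyle\sum_{j=1}^m\ell(r_j,r_0)-1,\\
T_u&=\textstyle\ell(u,r_0)+\sum_{j=1}^m\ell(r_j,u)-(m-1)\ell(r_0,u)-1 &&(u\in W),\\
\Psi_i&=\textstyle\sum_{u\in W}y_i(u)\big(\ell(u,r_0)+2\sum_{v\in G_i}\ell(v,u)\big) &&(1\le i\le k).
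\end{aligned}$$

Let $\Lambda$ be an integer exceeding all their possible absolute values. Weight them by decreasing consecutive powers of $\Lambda$, and call the sum $S$. Then $S$ is affine in the labels and has the sign of the first nonzero statistic. Its constant term can be absorbed into any one contribution.

*Adaptive policy.* Reveal the $2m$ labels in the $\Phi_j$. If any $\Phi_j$, including $\Phi_0$, is nonzero, the verdict is known. Otherwise each $\ell(r_j,r_0)=1-\ell(q_j,r_0)$ is nonnegative, and these labels sum to one. So one anchor $r_*$ has $\ell(r_*,r_0)=1$, and the others are tied with $r_0$. Consequently

$$T_u=\ell(u,r_0)+\ell(r_*,u)-1.$$

In both models, this vanishes exactly when $u$ is tied with $r_0$ or with $r_*$. Another $2m$ reveals evaluate all the $T_u$, and a nonzero value settles the verdict.

If they all vanish, let $K$ be the set of items of $W$ tied with $r_*$. Since $y_i(W)=0$,

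$$\Psi_i=y_i(K)\Big(1+2\sum_{v\in G_i}\big(\ell(v,r_*)-\ell(v,r_0)\big)\Big).\tag{3}$$

The second factor is odd. Thus the first $i$ with $y_i(K)\ne0$ decides the verdict, and $2m$ more reveals evaluate $\Psi_i$. If there is no such $i$, the verdict is positive.

*Fixed orders.* Choose $v\in G_i$, a set $K$ isolating $i$, and $j\in\{1,\dots,m\}$. Define a world with four levels:

- level 0 contains $W\setminus K$, $q_j$ and all anchors except $r_j$;
- level 1 contains $K$ and $r_j$;
- level 2 contains only $v$;
- level 3 contains everything else.

All the $\Phi$ and $T$ statistics vanish. By (3), $\Psi_i=y_i(K)$ and the other $\Psi$ statistics vanish. Lowering $v$ to level 1 changes $\Psi_i$ to $-y_i(K)$, changes no other statistic, and reverses the verdict. Therefore

$$\text{every certificate for this world contains a pair from $v$ to $K\cup\{r_j\}$.}\tag{4}$$

Suppose a determining set had at most $t$ pairs at $v$. Robustness implies $t<m$, so we could choose both $K$ and $r_j$ to avoid those pairs, contradicting (4). There are $km$ group items, and no cohort pair contains two of them. □

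**Lemma 5 (A robust system of linear size).** *For every positive multiple $M$ of $2^{20}$, there is a $2^{-20}M$-robust system with $m=18M$ and $k=M/2$.*

Appendix A obtains this system from an expander code.

**Theorem 2 (Both exponents are attained).** *The following instances exist, each with a sign verdict and a score affine in the labels.*

*(a) In the strict model, for every $m\ge1$, an instance with $n=m(2m-1)$, $\mathrm{OPT}_{\rm ad}\le2m-1$ and $\mathrm{OPT}_{\rm fix}\ge m^2$.*

*(b) In each of the tied and identity models, for every positive multiple $m$ of $18\cdot2^{20}$, an instance with $n\le m^3$, $\mathrm{OPT}_{\rm ad}\le6m$ and $\mathrm{OPT}_{\rm fix}\ge2^{-30}m^3$.*

*Proof.* (a) Take disjoint sets $A,B$ of $m$ items each, with all pairs in the cohort. Let

$$S=\sum_{u\in A,\,v\in B}\ell(u,v)-m^2+1.$$

This odd integer is positive exactly when all of $A$ is above all of $B$. Finding the lowest item of $A$, finding the highest of $B$ and comparing them takes $2m-1$ reveals. Any cross pair can be these two items, and then swapping that pair alone reverses the verdict. So a determining set contains all $m^2$ cross pairs.

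(b) Combine Lemmas 4 and 5. Here $k=m/36$ and $kmt=m^3/(648\cdot2^{20})$. □

Taking the largest admissible $m$ for each $n$, and applying Theorem 1, gives the rates.

**Corollary 1 (The largest gap).** *Over nonconstant monotone additive verdicts on at most $n$ pairs, with arbitrary real contributions, the maximum of $\mathrm{OPT}_{\rm fix}/\mathrm{OPT}_{\rm ad}$ is $\Theta(\sqrt n)$ in the strict model and $\Theta(n^{2/3})$ in the tied and identity models.*

### 4.1 RANDOMIZATION, PRIORS AND POLYNOMIAL WEIGHTS

The proof of Lemma 4 chooses its isolating set after seeing the order, and uses exponentially large weights. Neither feature is responsible for the exponent.

**Theorem 3 (Randomizing the order does not lower the exponent).** *Fix $\eta>0$. For all sufficiently large $n$, each of the tied and identity models has an instance with at most $n$ pairs, a sign verdict and integer contributions of size $n^{O(1)}$, such that*

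$$R_{\rm fix}\ge n^{2/3-\eta}\,\mathrm{OPT}_{\rm ad}.$$

*The bound holds for the expected cost of every fixed order under one prior on worlds. The exponent in $n^{O(1)}$ is absolute.*

Together with Theorem 1, this shows that the largest value of $R_{\rm fix}/R_{\rm ad}$ in these two models is $n^{2/3-o(1)}$. The proof, in Appendix B, replaces robustness by many disjoint isolating sets.

## 5 RELATED WORK

**Closest formal results.** The acquisition model and the first and last rows of Table 1 are due to Anonymous (2027). Comparing other weights with a lightest pivotal weight adapts that paper's relevance argument, which extends the desirability order of Isbell (1958). Cancellation within ties requires the additional argument of Lemma 3. Bounding rank through a trace is a standard device; see Alon (2009).

| Feasible labels | Largest $\mathrm{OPT}_{\rm fix}/\mathrm{OPT}_{\rm ad}$ | Source |
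|---|---|---|
| Cartesian product | $1$ | Anonymous (2027) |
| All strict rankings | $\Theta(\sqrt n)$ | Corollary 1 |
| All rankings with ties | $\Theta(n^{2/3})$ | Corollary 1 |
| All partitions | $\Theta(n^{2/3})$ | Corollary 1 |
| Arbitrary, bounded alphabet | $\Theta(n/\log n)$ | Anonymous (2027) |

Table 1: Exact monotone additive verdicts with $n$ unit-cost cases.

**Comparison and identity queries.** Valiant (1975) studies parallel rounds in comparison problems. Black et al. (2025) give tight deterministic bounds for learning partitions in any constant number of rounds. Their bounds interpolate between the known costs $\Theta(N^2)$ and $\Theta(Nk)$ for $N$ items and at most $k\ge3$ classes. Dafni et al. (2021) develop query complexity measures on the symmetric group and related domains. The present question maximizes the adaptivity gap over all monotone additive verdicts.

**Codes.** Appendix A uses the expander codes and unique-neighbor argument of Sipser & Spielman (1996). The extra requirement here is recovery with bounded integer coefficients. Disjoint recovery sets are the combinatorial form of local decoding (Katz & Trevisan, 2000). Appendix B uses the sphere of Behrend (1946), in the manner of matching vector codes (Dvir et al., 2011), and splits each decoding direction into digit vectors to keep the length nearly linear.

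## 6 DISCUSSION AND CONCLUSION

For monotone additive verdicts, transitivity alone cannot produce the exponential separation between adaptive and fixed costs that arbitrary coupling allows. The separation is at most quadratic for strict preferences and at most cubic with ties or identities. Both limits are attained.

These are extremal statements with unoptimized constants, and they do not predict savings on a particular benchmark. We have not determined the gap with ties when contributions are bounded integers, as for unweighted pairwise accuracy. It also remains open whether the loss of $n^\eta$ in Theorem 3 is necessary.

## REFERENCES

Noga Alon. Perturbed identity matrices have high rank: Proof and applications. *Combinatorics, Probability and Computing*, 18:3–15, 2009.

Anonymous. When does adaptive reordering help? Minimax limits for costly model comparison. Submission to ICLR, 2027.

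Felix A. Behrend. On sets of integers which contain no three terms in arithmetical progression. *Proceedings of the National Academy of Sciences*, 32:331–332, 1946.

Hadley Black, Arya Mazumdar, and Barna Saha. Learning partitions with optimal query and round complexities. arXiv:2505.05009, 2025.

Neta Dafni, Yuval Filmus, Noam Lifshitz, Nathan Lindzey, and Marc Vinyals. Complexity measures on the symmetric group and beyond. In *ITCS*, 2021.

Zeev Dvir, Parikshit Gopalan, and Sergey Yekhanin. Matching vector codes. *SIAM Journal on Computing*, 40(4):1154–1178, 2011.

John R. Isbell. A class of simple games. *Duke Mathematical Journal*, 25(3):423–439, 1958.

Jonathan Katz and Luca Trevisan. On the efficiency of local decoding procedures for error-correcting codes. In *STOC*, 2000.

Michael Sipser and Daniel A. Spielman. Expander codes. *IEEE Transactions on Information Theory*, 42(6):1710–1722, 1996.

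Leslie G. Valiant. Parallelism in comparison problems. *SIAM Journal on Computing*, 4(3):348–355, 1975.

## A PROOF OF LEMMA 5

**An expander.** Take $M$ positions and eight disjoint sets of $M/16$ checks. Independently join each position to one uniform check in each set.

If $z$ given positions have at most $6z$ neighbors, then at least $2z$ of their $8z$ choices repeat an earlier check. Each choice repeats with conditional probability at most $16z/M$. For $z\le2^{-20}M$, the probability that some $z$ positions have at most $6z$ neighbors is therefore at most

$$(eM/z)^z\,2^{8z}\,(16z/M)^{2z}=(2^{16}ez/M)^z\le(e/16)^z.$$

These bounds sum to less than one. Fix a graph in which every nonempty set $Z$ of at most $2^{-20}M$ positions has more than $6|Z|$ neighbors.

Counting edges shows that more than $4|Z|$ checks have exactly one neighbor in $Z$. Hence some position of $Z$ has five checks adjacent to no other position of $Z$. Let $H$ be the $(M/2)\times M$ incidence matrix of the graph.

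**Bounded recovery coefficients.** Let $e_i$ be a standard basis vector. We claim that, whenever $|Z|\le2^{-20}M$, there is $\alpha\in\{-1,0,1\}^{M/2}$ such that

$$\xi=e_i+H^{\top}\alpha$$

vanishes on $Z$. Every such $\xi$ has integer entries of absolute value at most $9$.

We use induction on $|Z|$, starting with $\alpha=0$. Choose $a\in Z$ with five private checks, and take the vector $\alpha$ given for $Z\setminus\{a\}$. The term $e_i$ and the other three checks of $a$ contribute an integer in $[-4,4]$ to $\xi_a$. Reset $\alpha$ on the five private checks to cancel it. No other coordinate in $Z$ changes.

**The system.** The rational kernel of $H$ has dimension at least $k=M/2$. Take $k$ vectors from a reduced echelon basis, clear denominators and relabel the positions. This gives integer kernel vectors $z_1,\dots,z_k$ such that, for $i,j\le k$, the entry $z_j(i)$ is nonzero exactly when $i=j$. Set

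$$W=\{1,\dots,M\}\times\{\pm1\}\times\{1,\dots,9\},\qquad y_j(a,s,c)=s\,z_j(a).$$

Then $|W|=18M$ and $y_j(W)=0$.

Given $i\le k$ and at most $2^{-20}M$ forbidden elements of $W$, let $Z$ be the set of their first coordinates. Choose $\xi$ as above. The set

$$K=\{(a,\operatorname{sgn}\xi_a,c):1\le c\le|\xi_a|\}$$

avoids the forbidden elements. It satisfies $y_j(K)=\langle z_j,\xi\rangle=z_j(i)$, so it isolates $i$. □

## B PROOF OF THEOREM 3

**Many disjoint isolating sets.** Fix integers $c,Q\ge2$ and put $d=c^2$. The squared norm takes at most $dQ^{2c}$ values on $\{0,\dots,Q^c-1\}^d$. So this box contains distinct points $a_1,\dots,a_k$ of equal norm, with $k\ge Q^{c(d-2)}/d$.

Choose a prime $p$ with $dQ^{c+1}<p\le2dQ^{c+1}$. Define

$$W=\mathbb F_p^d\times\mathbb F_p,\qquad y_j(\xi,s)=p\,\mathbf 1[\langle a_j,\xi\rangle=s]-1.$$

Then $m=p^{d+1}\ge k$ and $y_j(W)=0$.

Expand $a_i=\sum_{l=0}^{c-1}Q^la_i^{(l)}$, with digit vectors $a_i^{(l)}\in\{0,\dots,Q-1\}^d$. Let $L_i$ be a $c$-dimensional subspace of $\mathbb F_p^d$ containing these vectors. For $j\ne i$, equality of norms gives

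$$\langle a_j-a_i,a_i\rangle=-\tfrac12\|a_j-a_i\|^2\ne0.$$

Hence some $\langle a_j-a_i,a_i^{(l)}\rangle$ is a nonzero integer. Its absolute value is at most $dQ^{c+1}<p$, so it is nonzero modulo $p$. The map $\xi\mapsto\langle a_j-a_i,\xi\rangle$ therefore vanishes on exactly a $1/p$ fraction of each coset of $L_i$.

For a coset $L$ of $L_i$, put $K=\{(\xi,\langle a_i,\xi\rangle):\xi\in L\}$. Then $y_j(K)=0$ for $j\ne i$, while $y_i(K)=D:=(p-1)p^c$. Each $i$ thus has $t=p^{d-c}$ disjoint isolating sets $K_{i,1},\dots,K_{i,t}$, all with the same value $D$.

**A score with five levels.** We modify Lemma 4. In both models, use $\iota(u,v)=\mathbf 1[x_u\ne x_v]$ in place of $\ell$. Replace the items $q_j$ by selectors $s_1,\dots,s_k$. The cohort contains all pairs within the core, and all pairs from a group item to $W$ or to an anchor. It has at most $10km^2$ pairs. Use the list

$$\Phi_0,\qquad T=\sum_{u\in W\cup\{s_1,\dots,s_k\}}T_u,\qquad\Gamma,\qquad\sum_i\Psi_i,\qquad1,$$

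where $\Gamma$ is defined next.

If $\Phi_0=0$, exactly one anchor $r_*$ is not tied with $r_0$, and $T_u=\iota(u,r_0)+\iota(r_*,u)-1\ge0$. If also $T=0$, every selector and every item of $W$ is tied with $r_0$ or $r_*$. For these items, writing $\chi_u=\iota(u,r_0)$, we then have

$$2\chi_u\chi_w=\chi_u+\chi_w-\iota(u,w).$$

Let $\Gamma$ be the integer affine statistic obtained by substituting this identity into the expansion of

$$2\Big(\sum_i\chi_{s_i}-1\Big)^2+2\sum_i\Big(\sum_{u\in W}y_i(u)\chi_u-D\chi_{s_i}\Big)^2.$$

All $|y_i(u)|$, $D$ and $k$ are at most $m$. The list has only five entries, so weighting it by powers of $\Lambda$ gives integer contributions bounded by a fixed polynomial in $m$.

**Adaptive cost.** At most $m+2(m+k)$ reveals either settle the verdict or establish $\Phi_0=T=\Gamma=0$ and identify $K$. In the latter case exactly one $y_i(K)$ is nonzero. By (3), another $2m$ reveals finish. Thus $\mathrm{OPT}_{\rm ad}\le7m$.

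**Expected cost of a fixed order.** Choose $i\le k$, $v\in G_i$ and $j\le t$ uniformly. Use the four-level world of Lemma 4 with $K=K_{i,j}$ and anchor $r_j$. Put $s_i$ at level 1 and the other selectors at level 0. The first three statistics vanish, and lowering $v$ reverses the verdict as before. Since $\{v,s_i\}$ is not in the cohort, (4) still holds.

The $kmt$ sets of pairs specified by (4) are disjoint. Any fixed order therefore first meets them at distinct positions, and its expected cost under this prior is at least $kmt/2$. Averaging over orders gives

$$\frac{R_{\rm fix}}{\mathrm{OPT}_{\rm ad}}\ge\frac{kt}{14}=\Omega_c\big(Q^{2c^3-3c}\big).$$

Given $n$, take the largest $Q$ with $10(2dQ^{c+1})^{3(d+1)}\le n$. The instance has at most $n$ pairs, and its ratio is $\Omega_c(n^{\theta_c})$, where

$$\theta_c=\frac{2c^3-3c}{3(c+1)(c^2+1)}.$$

Since $\theta_c\to2/3$, choosing $c$ with $\theta_c>2/3-\eta$ completes the proof. □
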